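# Fixed effects as generated regressors when every period is endogenous: identification and optimal rates in a separable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes are often regressed on fixed effects estimated from a panel whose shocks also move the outcome. We let the shocks of all periods do so, through an unknown function. We assume that the fixed effect is bounded and independent of light-tailed, sequentially exogenous shocks, and that the two enter the conditional mean of the outcome additively. Given the panel slope coefficients, any bounded regression function of the fixed effect is then nonparametrically identified from $T\ge2$ periods, provided the moment generating function of the first shock has no complex zero of multiplicity $T$ or more. This multiplicity threshold is sharp. No external instrument, exogenous period or sparsity condition is used.

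For estimation we add sub-Gaussian shocks, a fixed-effect density bounded above and below on an interval, $s$ bounded derivatives of the regression function, and moment and first-stage conditions. We construct estimators for smooth moment conditions that are linear in the outcome. For the least-squares slope the minimax rate is $N^{-1/2}+\{T\min(T,\log N)\}^{-(s+1)/2}$. An estimator of the slope can be uniformly first-order equivalent to the one that observes the fixed effects if and only if $T\log N/N^{1/(s+1)}\to\infty$.

## 1 Introduction

Let a parameter $\mu_0$ be defined by the cross-sectional moment conditions
$$
\mathbb E[m(W_i,\alpha_i,\mu_0)]=0. \tag{1}
$$
Here $W_i$ is an observed outcome and $\alpha_i$ is the unobserved fixed effect in the panel regression
$$
Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it},\qquad i\le N,\quad t\le T. \tag{2}
$$

Huang (2026) stresses that in leading applications $W_i$ depends on the shocks $u_{it}$. The students whose scores measure a teacher's value-added also supply the long-run outcome. The demand shocks that blur the measured quality of a product also affect whether it is dropped. That paper obtains root-$N$ inference from an orthogonalized moment when $\sqrt N/T\to0$. It assumes that a regression on the latent $\alpha_i$ and the whole panel history can be learned fast enough, and it supports this assumption by sparsity.

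A prior question remains. If every shock moves the outcome, can the data separate the effect of $\alpha_i$ from the effect of the shocks at all? If so, how long must the panel be?

**Example 1.** Let $m=(1,\alpha_i)'(W_i-\mu_1-\mu_2\alpha_i)$, so that $\mu_{02}$ is the least-squares slope of $W_i$ on $\alpha_i$. Suppose that the shocks are uncorrelated with unit variance and that
$$
W_i=g_0(\alpha_i)+\frac{\gamma}{\sqrt T}\sum_{t=1}^Tu_{it}+v_i ,
$$
with $\alpha_i$, the vector of shocks and $v_i$ independent. Every shock has covariance $\gamma/\sqrt T$ with $W_i$. So does the error in any weighted average of the periods. Holding out or reweighting periods therefore leaves a bias of order $T^{-1/2}$.

Without some restriction this bias cannot be removed (Proposition 4). We study the restriction
$$
\mathbb E[W_i\mid\alpha_i,u_{i1},\dots,u_{iT}]=g_0(\alpha_i)+h_0(u_{i1},\dots,u_{iT}), \tag{3}
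$$
with $\alpha_i$ bounded and independent of the shocks. The function $h_0$ is any square-integrable function of all $T$ shocks. The functions $g_0$ and $h_0$ are unknown, and so are the distributions of $\alpha_i$ and of the shocks. There are three results.

First, if the shocks have all exponential moments and $\beta_0$ is identified, every bounded $g_0$ is identified with $T\ge2$ fixed, under one condition on the law of the shocks (Theorem 1). The condition holds if the shocks at some two dates are independent. It also holds if the moment generating function of $u_{i1}$ has no zero of multiplicity $T$ or more.

Second, we give an inference procedure for smooth moments that are linear in $W_i$, such as least-squares moments and logit quasi-scores (Theorem 2). The main additional conditions are that the shocks are sub-Gaussian, that $\alpha_i$ has a density bounded above and below on an interval, and that $g_0$ has $s$ bounded derivatives. The estimator is first-order equivalent to GMM with observed fixed effects when
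$$
T\log N\big/N^{1/(s+1)}\to\infty. \tag{4}
$$
For $s=1$ this requires $T\gg\sqrt N/\log N$. For $s=3$ it requires $T\gg N^{1/4}/\log N$.

Third, in the same model, (4) is necessary for the slope in Example 1 (Theorem 3). We obtain the minimax rate for that slope at every panel length, and for $g_0$ itself when $T\le N^{1/(s+1)}$.

The argument uses Laplace transforms. The data reveal a sum of two ratios of transforms, one due to $g_0$ and one due to $h_0$. The first ratio has its poles at the complex zeros of $\mathbb Ee^{z\alpha_i}$. Our condition on the shocks prevents the second ratio from imitating these poles. We then show that, for a bounded fixed effect, the poles determine all of $g_0$. A quantitative version of that step gives the rates.

Independence, bounded support and (3) are not assumed by Huang (2026), so the two sets of results are not nested. In exchange, we need no sparsity and no high-level assumption on a regression with a latent regressor.

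**Literature**

Regressions on estimated effects are studied by Deeb (2021), Xie (2025) and Chen, Gu and Kwon (2025). The last paper allows correlated errors in a linear model when the outcome is recorded separately for each measurement, so that one measurement can be left out. We observe one outcome per unit.

With repeated measurements, the law of the latent variable is identified by the argument of Kotlarski (1967). The nonlinear regression results of Hausman et al. (1991) and Schennach (2004) also need the outcome error to be unrelated to at least one measurement error. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) use one measurement and independent errors. Fan and Truong (1993) obtain logarithmic rates with exogenous normal errors.

The closest identification results that allow dependent errors are those of Reiersøl (1950) and Ben-Moshe (2021). They cover linear models whose errors are either mutually independent or jointly normal. We know of no earlier result that identifies a nonparametric regression when the outcome error depends on every measurement error through an unknown function.

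Several of our tools are borrowed. The statistic (6) is a higher-order orthogonal moment of the kind developed by Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al. (2026). Jin, Mackey and Syrgkanis (2025) use independent non-Gaussian noise to obtain such moments for a linear coefficient. Corrections by derivatives with unknown coefficients appear in Chesher (1991) and Evdokimov and Zeleneev (2023). Complex zeros of transforms are used by Lane and Bates (1987) for blind deconvolution and by D'Haultfœuille (2011) for completeness. The growth estimate in Lemma A.1 is in the tradition of Titchmarsh (1926).

Section 2 states the model and the identification theorem. Section 3 constructs the estimator, and Section 4 gives its asymptotic theory. Section 5 contains the lower bounds and counterexamples. Proofs are in the appendices.

## 2 Individual fixed effects and endogenous shocks

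Units are independent and identically distributed, and we usually drop the index $i$. Write $u=(u_1,\dots,u_T)$ and
$$
R_t=Y_t-X_t'\beta_0=\alpha+u_t .
$$
In this section we take $\beta_0$ to be identified from the panel, so that the law of $(W,R)$ is known.

**Assumption 1.**

(i) $\mathbb E[u_t\mid u_1,\dots,u_{t-1}]=0$ and $\mathbb Ee^{\lambda|u_t|}<\infty$ for all $t$ and all $\lambda>0$.

(ii) $\alpha$ is bounded and independent of $u$.

**Assumption 2.** $\mathbb EW^2<\infty$, and (3) holds with $g_0$ bounded and $\mathbb Eh_0(u)=0$.

The martingale property in Assumption 1 follows from the usual sequential exogeneity condition. Lagged outcomes and feedback in $X_t$ are allowed, as is any dependence between $X_t$ and $\alpha$. The normalization of $h_0$ gives $g_0(\alpha)=\mathbb E[W\mid\alpha]$. Equation (3) holds, for example, if $W=g_0(\alpha)+v$ with $(u,v)$ independent of $\alpha$, whatever the dependence between $u$ and $v$.

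For $z\in\mathbb C$ and $\tau\in\mathbb C^T$ define
$$
M(z)=\mathbb Ee^{z\alpha},\quad M_g(z)=\mathbb E[g(\alpha)e^{z\alpha}],\quad \psi(\tau)=\mathbb Ee^{\tau'u},\quad \psi_h(\tau)=\mathbb E[h(u)e^{\tau'u}].
$$
These functions are entire when $g$ is bounded and $h$ is square integrable. With $z=\sum_t\tau_t$,
$$
\mathbb Ee^{\tau'R}=M(z)\psi(\tau),\qquad \mathbb E[We^{\tau'R}]=M_{g_0}(z)\psi(\tau)+M(z)\psi_{h_0}(\tau). \tag{5}
$$
At a zero of $M$, the unknown $h_0$ drops out of the second equation. That equation is then informative about $g_0$ as long as $\psi(\tau)\ne0$.

**Definition 1.** The shocks have *no common zero* if, for every $z\in\mathbb C$, there is $\tau\in\mathbb C^T$ with $\sum_t\tau_t=z$ and $\psi(\tau)\neq0$.

**Proposition 1.** Under Assumption 1(i), the shocks have no common zero in each of the following cases:

(i) $z\mapsto\mathbb Ee^{zu_1}$ has no zero of multiplicity $T$ or more;

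(ii) $u_t$ and $u_{t'}$ are independent for some $t\ne t'$.

For instance, (i) holds for every $T\ge2$ if $u_1$ is normal, uniform or supported on two points. It places no further restriction on the later shocks.

**Theorem 1.** Let $T\ge2$, let Assumptions 1 and 2 hold, and suppose that the shocks have no common zero. Among all structures satisfying Assumptions 1 and 2, the law of $(W,R)$ determines the laws of $\alpha$ and $u$, and it determines $g_0$ and $h_0$ almost surely.

If $W$ is binary, or if the model also imposes that $W-g_0(\alpha)$ is independent of $\alpha$, then the joint law of $(W,\alpha)$ is identified. Hence so is every moment of the form (1).

The theorem requires neither a density for $\alpha$ nor continuity of $g_0$. The shocks may be unbounded and much more variable than $\alpha$.

**Remark 1.**

1. The assumptions may be imposed conditionally on observed characteristics, such as class size. The theorem then applies conditionally.
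2. Suppose that $\alpha$ and $u_t$ are vectors and that the shocks at two dates are independent. For each vector $e$, the theorem applies to $(e'R_t)_{t\le T}$. It identifies the law of $e'\alpha$ and $\mathbb E[g_0(\alpha)\mid e'\alpha]$. By uniqueness of Fourier transforms, the law of $\alpha$ and $g_0$ are identified.
3. Suppose that we observe only $1\{W+Z\ge0\}$, where $Z$ is an observed special regressor with full support that is independent of $(W,R)$ (Lewbel, 2000). Varying $Z$ reveals the law of $(W,R)$, so the theorem applies to the latent index.

## 3 Inference procedure

### 3.1 Constructing the moment conditions

Let $n=\lfloor T/2\rfloor$. For $y\in\mathbb C^{2n}$, let $\bar y_1$ and $\bar y_2$ be the means of its first and last $n$ entries. For an entire function $f$ define
$$
\mathcal Uf(y)=\sum_{k=0}^n\frac{f^{(k)}(\bar y_1)}{k!}\binom nk^{-1}\sum_{n<t_1<\dots<t_k\le2n}\ \prod_{j=1}^k(y_{t_j}-\bar y_1). \tag{6}
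$$
We write $\mathcal Uf$ for its value at $(R_1,\dots,R_{2n})$. The first half of the panel supplies a pilot estimate $\bar R_1$ of $\alpha$. The second half supplies unbiased estimates of the powers of $\alpha-\bar R_1$. Thus $\mathcal Uf$ estimates a Taylor polynomial of $f$ of degree $n$, and it is nearly unbiased for $f(\alpha)$.

Multiplying by $W$ brings the bias back. However, $\mathcal U$ commutes with translations, and this forces the new bias to have a special form. Let $e_z(x)=e^{zx}$ and
$$
H^0(z)=\mathbb E[h_0(u)\,\mathcal Ue_z(u)]=\sum_{j\ge1}H^0_jz^j .
$$
For a power series $H$, write $H(\partial)f=\sum_jH_jf^{(j)}$. For the functions $f$ used below, Lemma B.2 shows that
$$
\mathbb E[W\,\mathcal Uf]=\mathbb E[g_0(\alpha)f(\alpha)]+\mathbb E[H^0(\partial)f(\alpha)]+O(e^{-n/2}). \tag{7}
$$
An unknown function of $T$ shocks has been reduced to one power series, which is the same for every $f$. We estimate it jointly with $g_0$ and then subtract its contribution.

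### 3.2 Implementation

We scale the data so that $\alpha\in[-1,1]$; the actual support is unknown. We consider moments
$$
m(W,\alpha,\mu)=Wf_1(\alpha,\mu)+f_0(\alpha,\mu). \tag{8}
$$
After multiplication by a smooth cutoff that equals one on $[-1,1]$, we may take $f_0$ and $f_1$ to be $2\pi$-periodic in $\alpha$.

Let $s\ge1$ be an integer. Given constants $c,\eta\in(0,1/8]$ and $L_1$, set
$$
\ell=\min(n,\log N),\qquad r=c\sqrt{\ell\min(n,N^{1/(s+1)})},\qquad \omega=\eta r,
$$
$$
B=\exp\frac{\ell}{20(s+1)},\qquad J=\lceil\log_2N\rceil .
$$
Sample means are denoted by $\mathbb E_N$, and the imaginary unit by $\mathrm i$.

**Algorithm 1.**

1. Estimate $\beta_0$ by $\hat\beta$. Let $\hat{\mathcal U}f$ be (6) evaluated at the residuals $\hat R_t=Y_t-X_t'\hat\beta$.

2. Let $\mathcal G$ be the set of real trigonometric polynomials $g$ of degree at most $r$ with $\|g\|_\infty,\|g^{(s)}\|_\infty\le L_1$. Let $\mathcal H$ be the set of real polynomials $H(z)=\sum_{j=1}^JH_jz^j$ with $|H_j|\le B(12r)^{-j}$. Define
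$$
\hat\Gamma_{g,H}(f)=\mathbb E_N\big[W\,\hat{\mathcal U}f-\hat{\mathcal U}\{gf+H(\partial)f\}\big].
$$

3. Let $\kappa(x)=\{\sin(x/4)/(x/4)\}^4$, and let $\kappa_y(x)=\omega\kappa(\omega(x-y))$ for $y\in\omega^{-1}\mathbb Z\cap[-2,2]$. For a linear functional $\Gamma$ and a positive weight $w$, put
$$
\|\Gamma\|_w=\frac1{\pi r^2}\int_{|z|\le r}\frac{|\Gamma(e_z)|}{w(\operatorname{Re}z)}\,dA(z)+\max_y|\Gamma(\kappa_y)|,
$$
where $dA$ is area. Let $\hat M(x)=\mathbb E_N\hat{\mathcal U}e_{[x]}$, where $[x]$ rounds toward zero. Choose $(\hat g,\hat H)$ to minimize $\|\hat\Gamma_{g,H}\|_{\hat M}$ over $\mathcal G\times\mathcal H$. Set both to zero if $\hat M$ is not positive on $[-r,r]$.

4. For a periodic function $f=\sum_kf_ke_{\mathrm ik}$, let $\Pi f=\sum_k\min\{1,(2-4|k|/r)_+\}f_ke_{\mathrm ik}$. The corrected moments are
$$
\hat m(\mu)=\mathbb E_N\big[W\,\hat{\mathcal U}\Pi f_1(\cdot,\mu)-\hat{\mathcal U}\hat H(\partial)\Pi f_1(\cdot,\mu)+\hat{\mathcal U}\Pi f_0(\cdot,\mu)\big].
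$$
For a fixed positive definite matrix $\Upsilon$, let $\hat\mu$ minimize $\hat m(\mu)'\Upsilon\hat m(\mu)$ over the parameter space $\Theta$.

5. Let $\hat\alpha=n^{-1}\sum_{t\le n}\hat R_t$. Let $\hat G$ and $\hat\Omega$ be the sample means of $\partial m/\partial\mu'$ and $mm'$ at $(W,\hat\alpha,\hat\mu)$. Set
$$
\hat V=(\hat G'\Upsilon\hat G)^{-1}\hat G'\Upsilon\hat\Omega\Upsilon\hat G(\hat G'\Upsilon\hat G)^{-1}.
$$

**Remark 2.** Step 3 is a finite-dimensional convex program. The procedure does not locate any zeros, estimate the law of the shocks, or split the sample across units. The constants in our proofs are conservative, and we do not study how to choose them from the data.

## 4 Asymptotic Theory

Let $N\to\infty$. Both $T$ and the law of a unit may change with $N$. The results hold along every sequence that satisfies the assumptions with fixed constants, so they are uniform over the model.

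**Assumption 3.** For an integer $s\ge1$ and a constant $L\ge1$:

(i) $\mathbb E[e^{\lambda u_t}\mid u_1,\dots,u_{t-1}]\le e^{L\lambda^2/2}$ for all $t$ and all real $\lambda$.

(ii) $\alpha$ is supported on an interval $[a,b]\subset[-1,1]$, where its density lies between $1/L$ and $L$.

(iii) $g_0$ is $s$ times continuously differentiable on $[a,b]$, and $|g_0^{(j)}|\le L$ for $0\le j\le s$.

(iv) $\mathbb E[W^{12}\mid\alpha]\le L$ and $\mathbb E[\|X_t\|^{12}\mid\alpha]\le L$ for all $t$.

(v) $\hat\beta-\beta_0=O_p((NT)^{-1/2})$.

Condition (ii) asks for no smoothness of the density. Its lower bound near the endpoints is what we use to make the identification argument stable. Condition (v) is the first-stage rate assumed by Huang (2026), and it is vacuous without covariates. Only condition (iv) restricts $h_0$. We no longer assume that the shocks have no common zero.

Throughout this section, $L_1$, $\eta$, $c$ and $T_0$ are suitable constants depending only on $(s,L)$, and $T\ge T_0$. Define
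$$
\rho=\sqrt{T\min(T,\log N)}.
$$
If $T\le N^{1/(s+1)}$, then $r\asymp\rho$. In all cases $r^{-(s+1)}=O(\rho^{-(s+1)})+o(N^{-1/2})$.

**Proposition 2.** Under Assumptions 1–3,
$$
\sup_{x\in[a,b]}|\hat g(x)-g_0(x)|+\sup_{|z|\le r/2}|\hat H(z)-H^0(z)|=O_p(r^{-s}).
$$

Both $\hat H$ and $H^0$ vanish at zero. By the Schwarz lemma, their difference at a fixed frequency is therefore smaller by another factor of $r$. This is why smooth moments can be estimated more accurately than $g_0$.

**Assumption 4.** The set $\Theta$ is compact and convex, and for a constant $L_2$:

(i) The moments have the form (8). The functions $f_0$ and $f_1$, their derivatives in $\alpha$ up to order $s+1$, and their derivatives in $(\alpha,\mu)$ up to order two are continuous and bounded by $L_2$.

(ii) $\mu_0$ solves (1), the ball of radius $1/L_2$ around $\mu_0$ lies in $\Theta$, and $\|\mathbb Em(W,\alpha,\mu)\|\ge\|\mu-\mu_0\|/L_2$ on $\Theta$.

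Condition (ii) is strong identification of the problem in which $\alpha$ is observed. In Example 1, Assumption 4 follows from Assumption 3 if $\Theta$ is large enough.

Let $\bar m(\mu)=\mathbb E_Nm(W,\alpha,\mu)$ be the infeasible sample moment. Let $\hat\mu^o$ minimize $\bar m(\mu)'\Upsilon\bar m(\mu)$ over $\Theta$.

**Proposition 3.** Under Assumptions 1–3 and 4(i),
$$
\sup_{\mu\in\Theta}\|\hat m(\mu)-\bar m(\mu)\|=O_p(r^{-(s+1)}).
$$

**Theorem 2.** Under Assumptions 1–4 and for $T\ge T_0$,
$$
\hat\mu-\mu_0=O_p\big(N^{-1/2}+\rho^{-(s+1)}\big).
$$
If (4) holds, then $\sqrt N(\hat\mu-\hat\mu^o)\to_p0$. If, in addition, the eigenvalues of $\Omega=\mathbb E[m(W,\alpha,\mu_0)m(W,\alpha,\mu_0)']$ are bounded away from zero, then
$$
\sqrt N\,\hat V^{-1/2}(\hat\mu-\mu_0)\to_d\mathcal N(0,I).
$$

Under (4), the correction adds nothing to the asymptotic variance. The theorem does not require a parametric model for $g_0$ to be correct.

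**Remark 3.** Suppose that the shocks are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known. Following Stefanski (1989), replace (6) by $\mathbb E_\zeta f(\bar y_1+\mathrm i\sigma n^{-1/2}\zeta)$ with $\zeta\sim\mathcal N(0,1)$, and take $\ell=\log N$. Proposition 2 then holds for every $T\ge2$. It gives the rate $(T\log N)^{-s/2}$ for $T\le N^{1/(s+1)}$, so two periods suffice for consistency.

## 5 Lower Bounds

The constructions in this section have no covariates, and $W\in\{-1,1\}$.

**Theorem 3.** Fix $s$ and $L$. There is $c_s>0$ such that, for all $N\ge3$ and $T\ge2$, two laws $P_0$ and $P_1$ satisfy Assumptions 1–3 and have the following properties:

(i) they have the same law of $(\alpha,u)$, with $\alpha$ uniform on $[0,1]$;

(ii) the laws of the observed samples are within $1/N$ in total variation;

(iii) the regression functions differ by at least $c_s\rho^{-s}$ in the supremum norm, and the slopes in Example 1 differ by at least $c_s\rho^{-(s+1)}$.

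Consequently, over the laws satisfying Assumptions 1–3:

(a) the minimax rate in probability for the slope in Example 1 is $N^{-1/2}+\rho^{-(s+1)}$;

(b) some estimator of that slope equals $\hat\mu_2^o+o_p(N^{-1/2})$ uniformly if and only if (4) holds;

(c) for $T\le N^{1/(s+1)}$, the minimax rate in probability for $g_0$ in the supremum norm is $T^{-s}+(T\log N)^{-s/2}$.

The two terms in (c) have different sources. The term $(T\log N)^{-s/2}$ is present even with standard normal shocks. The term $T^{-s}$ comes from martingale shocks that hide a copy of a small component of the fixed effect.

Finally, we examine three hypotheses of Theorem 1.

**Proposition 4.** For every $T\ge2$:

(i) *Multiplicity.* There is a structure satisfying Assumptions 1–3 in which every zero of $\mathbb Ee^{zu_1}$ has multiplicity exactly $T$ and $g_0$ is not identified.

(ii) *Bounded support.* If $\alpha,u_1,\dots,u_T$ are independent standard normal, there is a structure satisfying Assumption 2 in which $g_0$ is not identified.

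(iii) *Separability.* Let $\alpha$ be uniform on $[0,1]$ and independent of i.i.d. standard normal shocks. If (3) is dropped, there are two observationally equivalent structures in which $\mathbb E[W\mid\alpha]$ is linear, with slopes that differ by $(2T)^{-1/2}$.

By (iii), uniform root-$N$ estimation under unrestricted dependence requires $T$ to be at least of order $N$. Any guarantee for shorter panels must restrict that dependence, either directly or through a high-level condition.

## 6 Conclusion

The effect of a fixed effect on an outcome can be recovered even when no period of the panel is exogenous. If the fixed effect is bounded, is independent of light-tailed martingale shocks, and enters the conditional mean separably from them, two periods identify its regression function provided the shocks have no common zero. Under the further conditions of Section 4, estimation as precise as with observed fixed effects is possible once $T\log N\gg N^{1/(s+1)}$. For the least-squares slope, this condition cannot be weakened.

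We have not treated adaptation to unknown smoothness, rates for densities that vanish at the endpoints, or finite-sample performance.

## References

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chen, J., J. Gu and S. Kwon (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78.

Deeb, A. (2021). A framework for using value-added in regressions. arXiv:2109.01741.

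DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27.

Evdokimov, K. and A. Zeleneev (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Fan, J. and Y. K. Truong (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.

Gassiat, E., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Gopalan, P. and A. Yehudayoff (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing* 16.

Hausman, J., W. Newey, H. Ichimura and J. Powell (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics* 50.

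Huang, J. (2026). Fixed effects as generated regressors. arXiv:2602.08899.

Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. *Advances in Neural Information Processing Systems* 38.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Lane, R. G. and R. H. T. Bates (1987). Automatic multidimensional deconvolution. *Journal of the Optical Society of America A* 4.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

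Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

Schennach, S. M. and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* 108.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* 25.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, T. (2025). Automatic inference for value-added regressions. arXiv:2503.19178.

## Appendix A. Proofs for Section 2

The following lemma lets us divide by $M$ despite its zeros. Define
$$
\Lambda(z)=\log\frac{M(\operatorname{Re}z)}{|M(z)|}\ge0,\qquad \bar\Lambda(r)=\frac1{\pi r^2}\int_{|z|\le r}\Lambda\,dA .
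$$

**Lemma A.1.** Let $\alpha$ be bounded.

(i) For every entire function $K$ and every $r>0$,
$$
\sup_{|z|\le r/2}|K(z)|\le4e^{4\bar\Lambda(r)}\,\frac1{\pi r^2}\int_{|z|\le r}\frac{|K(z)M(z)|}{M(\operatorname{Re}z)}\,dA(z).
$$

(ii) $\bar\Lambda(r)=o(r)$ as $r\to\infty$.

(iii) Under Assumption 3(ii), there is $C=C(L)$ such that, for $r\ge1$, we have $\bar\Lambda(r)\le C$ and $e^{x\alpha}/M(x)\le Cr$ for all $|x|\le r$.

*Proof.* (i) Fix $|z_0|\le r/2$. Since $\log|K|$ is subharmonic, $\log|K(z_0)|$ is at most the average, over the disc $|z-z_0|\le r/2$, of
$$
\log|K(z)|=\log\frac{|K(z)M(z)|}{M(\operatorname{Re}z)}+\Lambda(z).
$$
Apply Jensen's inequality to the first term. The average of a nonnegative function over this disc is at most four times its average over $|z|\le r$. This proves (i).

(ii) Let $b$ be the upper endpoint of the support, and let $A(z)=\mathbb Ee^{-z(b-\alpha)}$. This function is entire, bounded by one on $\operatorname{Re}z\ge0$, and nonincreasing on the real line. Also,
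$$
\Lambda(x+\mathrm iy)=\log A(x)-\log|A(x+\mathrm iy)|.
$$
For $x\ge0$, the Poisson inequality for a bounded analytic function on the half-plane $\operatorname{Re}z>x$ gives
$$
\log A(x+r)\le\int_{\mathbb R}\log|A(x+\mathrm iy)|\,\frac{r}{\pi(r^2+y^2)}\,dy .
$$
The Poisson kernel integrates to one and is at least $1/(2\pi r)$ on $|y|\le r$. Since $\Lambda\ge0$, it follows that
$$
\int_0^r\!\!\int_{-r}^r\Lambda(x+\mathrm iy)\,dy\,dx\le2\pi r\int_0^r\log\frac{A(x)}{A(2r)}\,dx. \tag{A.1}
$$
For every $\epsilon>0$ we have $A(2r)\ge e^{-2r\epsilon}\mathbb P(\alpha>b-\epsilon)$, so $-\log A(2r)=o(r)$. As $A(x)\le1$, the right side of (A.1) is $o(r^3)$. Replacing $\alpha$ by $-\alpha$ handles $x\le0$.

(iii) Now $b-a\ge1/L$. Hence $A(x)\le L/x$ and $A(2r)\ge(1-e^{-2/L})/(2Lr)$ for $r\ge1$. The right side of (A.1) is at most
$$
2\pi r\int_0^r\log(Cr/x)\,dx=O(r^2).
$$
For $0\le x\le r$ we also have $e^{x\alpha}/M(x)\le1/A(2r)\le Cr$. The case $x\le0$ is symmetric. ∎

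**Proof of Proposition 1.** Suppose that $\psi$ vanishes on the hyperplane $\sum_t\tau_t=z$. Then
$$
\mathbb E\exp\Big\{zu_1+\sum_{t\ge2}\tau_t(u_t-u_1)\Big\}=0\qquad\text{for all }\tau_2,\dots,\tau_T .
$$
For $0\le k\le T-1$, differentiate once in each of $\tau_2,\dots,\tau_{k+1}$ at zero. Conditioning backward in time gives
$$
0=\mathbb E\Big[e^{zu_1}\prod_{t=2}^{k+1}(u_t-u_1)\Big]=(-1)^k\,\mathbb E[u_1^ke^{zu_1}].
$$
So $z$ is a zero of the moment generating function of $u_1$ with multiplicity at least $T$. This proves (i).

In case (ii), we would have $\mathbb Ee^{wu_t}\,\mathbb Ee^{(z-w)u_{t'}}=0$ for all $w$. This is impossible, because neither of the two entire factors vanishes identically. ∎

**Proof of Theorem 1.** For real $z$, Assumption 1 gives Kotlarski's identity
$$
\frac{\mathbb E[R_2e^{zR_1}]}{\mathbb Ee^{zR_1}}=\frac{M'(z)}{M(z)} .
$$
With $M(0)=1$, this determines $M$. The first equation of (5) then determines $\psi$. So the laws of $\alpha$ and $u$ are identified.

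Let $(g,h)$ belong to an observationally equivalent structure, and put $\delta=g_0-g$. By (5),
$$
M_\delta(z)\psi(\tau)=M(z)\psi_{h-h_0}(\tau),\qquad z=\textstyle\sum_t\tau_t. \tag{A.2}
$$
Fix $z_0\in\mathbb C$ and choose $\tau^0$ with sum $z_0$ and $\psi(\tau^0)\ne0$. Varying the first coordinate of $\tau$ in (A.2) shows that $K=M_\delta/M$ extends analytically to a neighborhood of $z_0$. Hence $K$ is entire.

We have $|K(z)M(z)|=|M_\delta(z)|\le\|\delta\|_\infty M(\operatorname{Re}z)$. So $K$ is bounded on the real line. By Lemma A.1(i) and (ii),
$$
\sup_{|z|\le r/2}|K(z)|\le4\|\delta\|_\infty e^{o(r)} .
$$
An entire function of exponential type zero that is bounded on the real line is constant (Boas, 1954, Section 6.2). Setting $\tau=0$ in (A.2) gives $K(0)=0$. Thus $M_\delta\equiv0$ and $\delta(\alpha)=0$ almost surely. Then (A.2) gives $h(u)=h_0(u)$ almost surely.

If $W$ is binary, $g_0$ determines the conditional law of $W$ given $\alpha$. Suppose instead that $v=W-g_0(\alpha)$ is independent of $\alpha$. The characteristic function of the bounded variable $g_0(\alpha)$ is known and has isolated zeros. Division and continuity therefore determine the characteristic function of $v$, and hence the law of $(W,\alpha)$. ∎

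## Appendix B. Proofs for Section 4

Assumptions 1–3 are in force and $N$ is large. We choose $L_1$, $\eta$, $c$ and $T_0$ in that order. Taking $T_0$ large makes $n$, $\ell$ and $\omega$ as large as needed. The letter $C$ denotes constants that do not depend on $N$, $T$ or the law.

The definitions give $r\le cn$, $r^2/n\le c^2\ell$, $r^2\le N^{1/(s+1)}\log N$ and $B\le\min\{N^{1/(20(s+1))},e^{n/40}\}$. Therefore
$$
B^2r^{3/4}N^{-1/2}\log N=o(r^{-s}),\qquad Bre^{-n/2}+B/N\le Cr^{-(s+1)}. \tag{B.1}
$$
For the first relation, note that $r^{s+3/4}$ is at most $N^{1/2-1/(8(s+1))}$ times a power of $\log N$.

The operator $\Pi$ is a de la Vallée Poussin mean. It commutes with differentiation and satisfies
$$
\|\Pi f\|_\infty\le3\|f\|_\infty,\qquad \|f-\Pi f\|_\infty\le C_jr^{-j}\|f^{(j)}\|_\infty \tag{B.2}
$$
(DeVore and Lorentz, 1993, Chapters 7 and 9). Extend $g_0$ beyond $[a,b]$ by its Taylor polynomials at the endpoints, multiply by a smooth cutoff, and make it periodic. For $L_1$ large enough, $g^*=\Pi g_0$ lies in $\mathcal G$ and $\|g^*-g_0\|_\infty\le Cr^{-s}$.

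For $y\in\mathbb C^{2n}$ let
$$
\|y\|_n^2=\frac1n\sum_{t\le2n}|y_t|^2,\qquad \mathcal E(y)=r|\bar y_1|+r|\bar y_2|+\frac{r^2}n\|y\|_n^2 .
$$
The first lemma is deterministic. It uses a bound on elementary symmetric polynomials of the type studied by Gopalan and Yehudayoff (2020).

**Lemma B.1.** There is an absolute constant $C_0\ge12$ with the following property. If $f$ is entire and $|f(w)|\le Ae^{12r|w|}$ on $\mathbb C$, then
$$
|\mathcal Uf(y)|\le2Ae^{C_0\mathcal E(y)} .
$$
If also $r\|d\|_n\le1$, then
$$
|\mathcal Uf(y+d)-\mathcal Uf(y)|\le CAr\|d\|_n\,e^{2C_0\mathcal E(y)} .
$$

*Proof.* Cauchy's estimate on a circle of radius $k/(12r)$ gives $|f^{(k)}(w)|\le A(12er)^ke^{12r|w|}$.

Let $\xi_t=y_t-\bar y_1$ for $n<t\le2n$, and let $\sigma_k$ be the $k$th elementary symmetric polynomial in these $n$ numbers. For complex $w$,
$$
|1+w|^2=1+2\operatorname{Re}w+|w|^2\le\exp(2\operatorname{Re}w+|w|^2).
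$$
Cauchy's estimate for $\prod_t(1+w\xi_t)$ on the circle $|w|=\lambda$ therefore gives
$$
|\sigma_k|\le\lambda^{-k}\exp\big\{\lambda n|\bar y_2-\bar y_1|+\lambda^2n\|y\|_n^2\big\},
$$
where we used $\sum_t|\xi_t|^2\le2n\|y\|_n^2$. Also $k!\binom nk\ge(n!)^{k/n}\ge(n/e)^k$. Take $\lambda=24e^2r/n$. The $k$th term of (6) is then at most $2^{-k}Ae^{C_0\mathcal E(y)}$ in modulus. This proves the first bound.

For complex $\zeta$ with $|\zeta|\le1/(r\|d\|_n)$, we have $\mathcal E(y+\zeta d)\le2\mathcal E(y)+6$. The second bound follows from the Schwarz lemma applied to $\zeta\mapsto\mathcal Uf(y+\zeta d)-\mathcal Uf(y)$. ∎

Put $\Xi=e^{2C_0\mathcal E(u)}$, which is independent of $\alpha$. Assumption 3(i) implies
$$
\mathbb Ee^{\lambda|\bar u_j|}\le2e^{L\lambda^2/(2n)}\quad(j=1,2),\qquad \mathbb E\exp\Big(\lambda\sum_{t\le2n}u_t^2\Big)\le e^{4nL\lambda}\quad\Big(0\le\lambda\le\frac1{4L}\Big).
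$$
By Hölder's inequality, for $c$ small enough,
$$
\|\Xi\|_{L^{12}}\le2e^{Cr^2/n}\le2B^{1/2}. \tag{B.3}
$$

Call an entire function $f$ *admissible* if there is a function $F$ on $[a,b]$ such that
$$
|f(x+w)|\le F(x)e^{2r|w|}\quad(x\in[a,b],\ w\in\mathbb C),\qquad F\le Cr,\qquad\mathbb EF(\alpha)\le C .
$$
By Cauchy's estimate, $(6r)^{-j}f^{(j)}$ is then admissible with the same $F$.

Call $e_z/M(\operatorname{Re}z)$, for $|z|\le r$, and the functions $\kappa_y$ the *test functions*. They satisfy the admissibility conditions with $e^{r|w|}$ in place of $e^{2r|w|}$. For the exponentials, this follows from Lemma A.1(iii). For the kernels, the bound $|\kappa(w)|\le Ce^{|\operatorname{Im}w|}(1+|w|)^{-4}$ gives
$$
|\kappa_y(x+w)|\le C\omega(1+\omega|x-y|)^{-4}e^{5\omega|w|}.
$$
Hence $e_{\mathrm ik}f$ is admissible for every test function $f$ and every $|k|\le r$.

**Lemma B.2.** We have $H^0(0)=0$ and $|H^0_j|\le B(12r)^{-j}$. For admissible $f$,
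$$
\big|\mathbb E[\mathcal Uf\mid\alpha]-f(\alpha)\big|\le CF(\alpha)e^{-n/2}, \tag{B.4}
$$
and (7) holds uniformly in $f$.

*Proof.* Condition on $\alpha$ and $u_1,\dots,u_n$. By the martingale property, each product of $k$ factors in (6) has conditional mean $(-\bar u_1)^k$. So the conditional mean of $\mathcal Uf$ is the Taylor polynomial of $f$ of degree $n$ at $\alpha+\bar u_1$, evaluated at $\alpha$. Its error is at most
$$
F(\alpha)e^{2r|\bar u_1|}\frac{(6r|\bar u_1|)^{n+1}}{(n+1)!}\le F(\alpha)\,2^{-n}e^{14r|\bar u_1|}\le F(\alpha)\,2^{-n}\,\Xi .
$$
Together with (B.3), this proves (B.4).

Let $\Phi(z)=\mathcal Ue_z(u)=\sum_j\Phi_jz^j$. Here $\Phi_j$ is $\mathcal U$ applied to $x^j/j!$ and evaluated at $u$, and $\Phi_0=1$. Lemma B.1 gives $|\Phi(z)|\le2\Xi$ for $|z|\le12r$, so $|\Phi_j|\le2\Xi(12r)^{-j}$. Since $H_j^0=\mathbb E[h_0(u)\Phi_j]$, we obtain $H^0(0)=0$ and
$$
|H^0_j|\le CB^{1/2}(12r)^{-j}\le B(12r)^{-j}.
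$$

Finally, expand $f(\alpha+\cdot)$ in a power series. Since $\mathcal U$ commutes with translations, $\mathcal Uf=\sum_jf^{(j)}(\alpha)\Phi_j$. The $j$th term is bounded by $2^{1-j}F(\alpha)\Xi$. Independence and dominated convergence give
$$
\mathbb E[h_0(u)\,\mathcal Uf]=\mathbb E[H^0(\partial)f(\alpha)].
$$
Combining this with (3) and (B.4) proves (7). ∎

Let $\chi_i^2=n^{-1}\sum_{t\le2n}\|X_{it}\|^2$, and define the event
$$
\mathcal A=\Big\{r\|\hat\beta-\beta_0\|\le N^{-1/2}\log N,\ \ \max_i\chi_i\le N^{1/4}\Big\}.
$$
Since $r\le\sqrt{T\log N}$, Assumption 3(iv) and (v) give $\mathbb P(\mathcal A)\to1$. On $\mathcal A$, the vector $d_i=\hat R_i-R_i$ satisfies
$$
r\|d_i\|_n\le\chi_iN^{-1/2}\log N\le1 .
$$

**Lemma B.3.** For admissible $f$, and for $Z=1$ or $Z=W$,
$$
\big\|1_{\mathcal A}\big(\mathbb E_N[Z\,\hat{\mathcal U}f]-\mathbb E[Z\,\mathcal Uf]\big)\big\|_{L^4}\le CB\sqrt{r/N}\,\log N .
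$$

*Proof.* Let $Q=(1+|W|)(1+\chi)\,\Xi\,F(\alpha)$. Hölder's inequality conditional on $\alpha$, together with (B.3), gives
$$
\mathbb EQ^j\le CB^j\,\mathbb EF(\alpha)^j\le CB^jr^{j-1},\qquad j=1,2,4 .
$$
For any function $\xi$ of one unit with $|\xi|\le CQ$, it follows that
$$
\mathbb E|\mathbb E_N\xi-\mathbb E\xi|^4\le CB^4\big(r^2N^{-2}+r^3N^{-3}\big)\le CB^4(r/N)^2 .
$$
By Lemma B.1, this applies to $\xi=Z\,\mathcal Uf$. It also gives $\|\mathbb E_NQ\|_{L^4}\le CB$. On $\mathcal A$, the second part of Lemma B.1 bounds $|\mathbb E_N[Z(\hat{\mathcal U}f-\mathcal Uf)]|$ by $CN^{-1/2}(\log N)\,\mathbb E_NQ$. ∎

The next lemma is the quantitative form of Theorem 1.

**Lemma B.4.** Let $\delta$ be a difference of two elements of $\mathcal G$, and let $K$ be a polynomial with $K(0)=0$. Define
$$
\Gamma(f)=\mathbb E[\delta(\alpha)f(\alpha)+K(\partial)f(\alpha)].
$$
If $\eta$ is small enough and $\omega\ge2L$, then
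$$
\sup_{[a,b]}|\delta|+\sup_{|z|\le r/2}|K(z)|\le C\big(\|\Gamma\|_M+r^{-s}\big).
$$

*Proof.* Denote the two suprema by $D$ and $\bar K$. Until the last step, constants do not depend on $\eta$.

We have $K(z)M(z)=\Gamma(e_z)-M_\delta(z)$ and $|M_\delta(z)|\le DM(\operatorname{Re}z)$. Lemma A.1(i) and (iii) give
$$
\bar K\le C(D+\|\Gamma\|_M). \tag{B.5}
$$

The function $\kappa$ has exponential type one. Bernstein's inequality in $L^1$ (Boas, 1954, Chapter 11) therefore gives $\int|\kappa_y^{(j)}|\le\omega^j\int\kappa$. The coefficients of $K$ satisfy $|K_j|\le\bar K(2/r)^j$, and $K_0=0$. Hence
$$
|\mathbb E[K(\partial)\kappa_y(\alpha)]|\le C\bar K\sum_{j\ge1}(2\eta)^j\le C\eta\bar K. \tag{B.6}
$$

Choose $x^*\in[a,b]$ with $|\delta(x^*)|=D$, and choose a grid point $y$ with $|y-x^*|\le1/\omega$. The support contains an interval of length $1/\omega$ adjacent to $x^*$. On that interval $\kappa_y\ge\omega/2$. Thus
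$$
\mathbb E\kappa_y(\alpha)\ge\frac1{2L},\qquad \mathbb E[|\alpha-x^*|\kappa_y(\alpha)]\le\frac C\omega .
$$
Both $\delta$ and $\delta^{(s)}$ are bounded by $2L_1$, and $b-a\ge1/L$. The Landau–Kolmogorov inequality on an interval (DeVore and Lorentz, 1993, Chapter 2) gives $\sup_{[a,b]}|\delta'|\le CD^{1-1/s}$. Consequently,
$$
\frac D{2L}-\frac{CD^{1-1/s}}\omega\le|\mathbb E[\delta(\alpha)\kappa_y(\alpha)]|\le\|\Gamma\|_M+C\eta(D+\|\Gamma\|_M),
$$
where the second inequality uses (B.5) and (B.6).

Fix $\eta$ so that $C\eta\le1/(4L)$. Then $D\le C\|\Gamma\|_M+CD^{1-1/s}/r$, which implies $D\le C(\|\Gamma\|_M+r^{-s})$. The bound on $\bar K$ follows from (B.5). ∎

**Proof of Proposition 2.** Apply Lemma B.3 and (B.4) to $e_k/M(k)$ for the integers $|k|\le r$. The maximum of $O(r)$ random variables has $L^4$ norm at most $Cr^{1/4}$ times the largest of their $L^4$ norms. By (B.1),
$$
\max_{|k|\le r}|\hat M(k)/M(k)-1|\le o_p(1)+Ce^{-n/2}.
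$$
Also $e^{-1}\le M(x)/M([x])\le e$. So, with probability tending to one, $\hat M$ is positive and the seminorms $\|\cdot\|_{\hat M}$ and $\|\cdot\|_M$ agree within a factor of $2e$.

Let $H^*$ be $H^0$ truncated at degree $J$. By Lemma B.2, $H^*\in\mathcal H$. Define
$$
\Gamma_{g,H}(f)=\mathbb E\big[(g^*-g)(\alpha)f(\alpha)+(H^*-H)(\partial)f(\alpha)\big],
$$
$$
S_1(f)=\mathbb E_N\hat{\mathcal U}f-\mathbb Ef(\alpha),\qquad S_W(f)=\mathbb E_N[W\hat{\mathcal U}f]-\mathbb E[g_0(\alpha)f(\alpha)+H^0(\partial)f(\alpha)].
$$
If $g=\sum_k\gamma_ke_{\mathrm ik}$, then
$$
\begin{aligned}
(\hat\Gamma_{g,H}-\Gamma_{g,H})(f)={}&S_W(f)-\sum_k\gamma_kS_1(e_{\mathrm ik}f)-\sum_{j\le J}H_jS_1(f^{(j)})\\
&+\mathbb E[(g_0-g^*)(\alpha)f(\alpha)]+\sum_{j>J}H^0_j\,\mathbb Ef^{(j)}(\alpha).
\end{aligned}
$$
For a test function $f$, the second line is at most $C(r^{-s}+B/N)$ in modulus.

Consider the functionals $f\mapsto S_W(f)$, $f\mapsto S_1(e_{\mathrm ik}f)$ and $f\mapsto(6r)^{-j}S_1(f^{(j)})$. By Lemmas B.2 and B.3, on $\mathcal A$ the seminorm $\|\cdot\|_M$ of each has $L^4$ norm at most
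$$
\epsilon_N=Cr^{1/4}\big(B\sqrt{r/N}\,\log N+e^{-n/2}\big).
$$
On $\mathcal G\times\mathcal H$ we have $\sum_k(1+k^2)|\gamma_k|^2\le C$ and $|H_j|(6r)^j\le B2^{-j}$. Apply the Cauchy–Schwarz inequality to the sum over $k$, using $\sum_k(1+k^2)^{-1}<\infty$. Apply the triangle inequality to the sum over $j$. By (B.1),
$$
\sup_{\mathcal G\times\mathcal H}\|\hat\Gamma_{g,H}-\Gamma_{g,H}\|_M=O_p(B\epsilon_N+r^{-s})=O_p(r^{-s}).
$$

Since $\Gamma_{g^*,H^*}=0$ and $(\hat g,\hat H)$ minimizes an equivalent seminorm, $\|\Gamma_{\hat g,\hat H}\|_M=O_p(r^{-s})$. Lemma B.4 now bounds $g^*-\hat g$ and $H^*-\hat H$. Finally, $\|g^*-g_0\|_\infty\le Cr^{-s}$ and $\sup_{|z|\le r}|H^*-H^0|\le B/N$. ∎

**Proof of Proposition 3.** For integers $|k|\le r/2$, put $z=\mathrm ik$ and
$$
\Delta_k=\mathbb E_N\big[(W-\hat H(z))\,\hat{\mathcal U}e_z-We^{z\alpha}\big].
$$
Then $\Delta_0=0$. Let $\Phi(z)=\mathcal Ue_z(u)$ and $\hat\Phi(z)=\mathcal Ue_z(u+d)$. We can write
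$$
\Delta_k=(H^0-\hat H)(z)\,\mathbb E_N\hat{\mathcal U}e_z+\mathbb E_N\big[(W-H^0(z))e^{z\alpha}(\hat\Phi-\Phi)(z)\big]+\mathbb E_N\xi_k, \tag{B.7}
$$
where
$$
\xi_k=e^{z\alpha}\{W(\Phi(z)-1)-H^0(z)\Phi(z)\}.
$$

Lemmas B.2 and B.3 give $\max_k|\mathbb E_N\hat{\mathcal U}e_{\mathrm ik}|=O_p(1)$. By Proposition 2 and the Schwarz lemma, the first term of (B.7) is $|k|\,O_p(r^{-(s+1)})$, uniformly in $k$.

The functions $H^0$, $\Phi-1$ and $\hat\Phi-\Phi$ vanish at zero. Lemmas B.1 and B.2 and the Schwarz lemma give
$$
|H^0(z)|\le\frac{B|k|}r,\qquad|\Phi(z)-1|\le\frac{C\Xi|k|}r,\qquad1_{\mathcal A}|(\hat\Phi-\Phi)(z)|\le\frac{C\Xi\chi|k|\log N}{r\sqrt N}.
$$
So, on $\mathcal A$, the second term of (B.7) has $L^2$ norm at most $CB^2|k|\log N/(r\sqrt N)$. Also $\|\xi_k\|_{L^2}\le CB^2|k|/r$.

By (3), independence, the definition of $H^0$ and (B.4),
$$
\mathbb E\xi_k=\{M_{g_0}(z)-M(z)H^0(z)\}\{\mathbb E\Phi(z)-1\}=O(Be^{-n/2}).
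$$
By (B.1), the last two terms of (B.7) therefore have $L^2$ norm at most $C|k|r^{-(s+1)}$ on $\mathcal A$. It follows that
$$
\Big(\sum_{0<|k|\le r/2}k^{-4}|\Delta_k|^2\Big)^{1/2}=O_p(r^{-(s+1)}).
$$
The same argument applies with $W$ replaced by $1$ and with $\hat H$ and $H^0$ replaced by zero.

By Assumption 4(i), the Fourier coefficients $\gamma_k$ of each component of $\Pi f_0(\cdot,\mu)$ and $\Pi f_1(\cdot,\mu)$ satisfy $\sum_kk^4|\gamma_k|^2\le C$. The Cauchy–Schwarz inequality gives, uniformly in $\mu$,
$$
\hat m(\mu)=\mathbb E_N[W\,\Pi f_1(\alpha,\mu)+\Pi f_0(\alpha,\mu)]+O_p(r^{-(s+1)}).
$$
By (B.2), removing $\Pi$ changes the right side by at most $Cr^{-(s+1)}\mathbb E_N(1+|W|)$. ∎

**Proof of Theorem 2.** The moments are bounded by $C(1+|W|)$ and are Lipschitz in $\mu$ with the same bound. Hence $\sup_\mu\|\bar m(\mu)-\mathbb E\bar m(\mu)\|=O_p(N^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Since $\|\hat m(\hat\mu)\|\le C\|\hat m(\mu_0)\|$, Proposition 3 and Assumption 4(ii) give
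$$
\hat\mu-\mu_0=O_p(N^{-1/2}+r^{-(s+1)}).
$$
This proves the first claim.

Under (4), $r^{-(s+1)}=o(N^{-1/2})$. Let $G=\mathbb E\,\partial m(W,\alpha,\mu_0)/\partial\mu'$. Its smallest singular value is at least $1/L_2$. Uniformly over $\|\mu-\mu_0\|=O(N^{-1/2})$,
$$
\hat m(\mu)=\bar m(\mu_0)+G(\mu-\mu_0)+o_p(N^{-1/2}).
$$
The $\Upsilon$-norm of the linear part is minimized at
$$
\mu^*=\mu_0-(G'\Upsilon G)^{-1}G'\Upsilon\bar m(\mu_0),
$$
which lies in $\Theta$ with probability tending to one. Comparing the criterion at $\hat\mu$ and at $\mu^*$ gives $(\hat\mu-\mu^*)'G'\Upsilon G(\hat\mu-\mu^*)=o_p(1/N)$. The same holds for $\hat\mu^o$, which proves the second claim.

Since $T\to\infty$, we have $\mathbb E_N(\hat\alpha-\alpha)^2\to_p0$. Assumptions 3(iv) and 4(i) then give $\hat G-G\to_p0$ and $\hat\Omega-\Omega\to_p0$. Lyapunov's central limit theorem for $\bar m(\mu_0)$ completes the proof. ∎

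**Proof of Remark 3.** The modified operator is linear, commutes with translations and preserves constants. The variable $\bar u_1+\mathrm i\sigma n^{-1/2}\zeta$ has a rotation-invariant law. By the mean value property, the left side of (B.4) is therefore zero.

If $|f(w)|\le Ae^{12r|w|}$, then $|\mathcal Uf(y)|\le2A\exp(12r|\bar y_1|+72\sigma^2r^2/n)$. So Lemma B.1 holds with $\mathcal E(y)=r|\bar y_1|+\sigma^2r^2/n$, and (B.3) holds with $\ell=\log N$. The bounds $r\le cn$ and $\ell\le n$ were used only for $\sum_tu_t^2$ in (B.3) and for the terms in $e^{-n/2}$. Neither is now present. Since $\ell$ and $r$ tend to infinity for every $T\ge2$, the rest of the proof of Proposition 2 is unchanged. ∎

## Appendix C. Proofs for Section 5

Because $W\in\{-1,1\}$, a structure is specified by the law of $(\alpha,u)$ and by $\mathbb E[W\mid\alpha,u]$.

**Proof of Theorem 3.** Let $\alpha$ be uniform on $[0,1]$, with density $p$. For a positive multiple $\nu$ of $2\pi$, put
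$$
g_\nu(x)=\tfrac12\nu^{-s}\sin(\nu x).
$$
This function satisfies Assumption 3(iii). Its supremum is $\nu^{-s}/2$, and its least-squares slope is $-6\nu^{-(s+1)}$. We give two pairs of laws. In each pair, $g_0=0$ under $P_0$ and $g_0=g_\nu$ under $P_1$.

*First pair.* Let the shocks be independent standard normal. Let $q$ be the density of $\bar u=T^{-1}\sum_tu_t$, and put
$$
\theta(x)=\nu\cos(\nu x)1\{x\ge0\},\qquad\lambda=e^{-\nu^2/(2T)},\qquad k=\theta*q-\lambda\theta .
$$
Direct integration gives $(p*\theta)(x)=p(x)\sin(\nu x)$. Since $\int_{\mathbb R}\cos(\nu x)q(y-x)\,dx=\lambda\cos(\nu y)$, for $y\ne0$ we have
$$
k(y)=-\operatorname{sign}(y)\int_0^\infty\nu\cos(\nu x)\,q(|y|+x)\,dx .
$$
Thus $k$ is odd. Integration by parts gives $|k|\le q$, because $q$ decreases on $[0,\infty)$.

Under $P_0$ let $\mathbb E[W\mid\alpha,u]=0$. Under $P_1$ let
$$
\mathbb E[W\mid\alpha,u]=g_\nu(\alpha)-\tfrac12\nu^{-s}\,k(\bar u)/q(\bar u).
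$$
This lies in $[-1,1]$, and its second term has mean zero.

Let $\bar R=\alpha+\bar u$. The contrasts $R_t-\bar R$ are independent of $(W,\alpha,\bar u)$, so only the law of $(W,\bar R)$ matters. Under $P_1$, the product of $\mathbb E[W\mid\bar R]$ and the density of $\bar R$ equals
$$
\tfrac12\nu^{-s}(p*\theta*q-p*k)=\tfrac12\nu^{-s}\lambda\,p*\theta .
$$
Its $L^1$ norm is at most $\lambda$. Hence the two samples are within $N\lambda$ in total variation. Let $\nu$ be the smallest multiple of $2\pi$ that is at least $2\sqrt{T\log N}$. Then $N\lambda\le1/N$.

*Second pair.* Let $\varepsilon_0,\dots,\varepsilon_T$ be independent and uniform on $[-1/(2T),1/(2T)]$. Let $I$ be independent of them and uniform on $\{1,\dots,T\}$. Put
$$
\alpha=\frac{I-1/2}T+\varepsilon_0,\qquad u_1=\sum_{j=1}^T\varepsilon_j,
$$
$$
u_t=\sum_{j=1}^{T-t+1}\varepsilon_j-(T-t+1)\,\varepsilon_{T-t+2}\qquad(2\le t\le T).
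$$
Then $\alpha$ is uniform on $[0,1]$ and independent of $u$.

For $t\ge2$, knowing $u_1,\dots,u_{t-1}$ is equivalent to knowing $\sum_{j=1}^{T-t+2}\varepsilon_j$ and $\varepsilon_{T-t+3},\dots,\varepsilon_T$. Given these, the variables $\varepsilon_1,\dots,\varepsilon_{T-t+2}$ are exchangeable. So $u_t$ has conditional mean zero. Since $|u_t|\le1$, Hoeffding's lemma gives Assumption 3(i). The map from $(\varepsilon_1,\dots,\varepsilon_T)$ to $u$ is invertible, so $\varepsilon_1$ is a function of $u$.

Take $\nu=2\pi T$, so that $g_\nu(\alpha)=-g_\nu(\varepsilon_0)$. Let $\mathbb E[W\mid\alpha,u]$ equal $-g_\nu(\varepsilon_0)$ under $P_1$ and $-g_\nu(\varepsilon_1)$ under $P_0$. Each $R_t$ depends on $(\varepsilon_0,\varepsilon_1)$ only through $\varepsilon_0+\varepsilon_1$. Exchanging $\varepsilon_0$ and $\varepsilon_1$ shows that $(W,R)$ has the same law under $P_0$ and $P_1$.

Use the first pair if $\log N\le T$ and the second pair otherwise. Then $\nu\le C\rho$, which proves (i)–(iii).

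*Consequences.* By (ii), any estimator has an error of at least half the separation in (iii), with probability at least $(1-1/N)/2$, under one of the two laws.

For the term $N^{-1/2}$, compare $\mathbb E[W\mid\alpha,u]=0$ with $\mathbb E[W\mid\alpha,u]=\alpha/\sqrt N$. The slopes differ by $N^{-1/2}$. The chi-square divergence between the samples is at most $e^{1/3}-1$, even if $\alpha$ is observed.

Theorem 2 and Proposition 2 give matching upper bounds for $T\ge T_0$. For $T<T_0$, the rates are of constant order and the zero estimator attains them. This proves (a) and (c).

Sufficiency in (b) is Theorem 2. Suppose that (4) fails. Along a subsequence, $\sqrt N$ times the difference of the two slopes is then bounded away from zero. Along a further subsequence, $\sqrt N(\hat\mu^o_2-\mu_{02})$ has a centered, nondegenerate normal limit under each of $P_0$ and $P_1$. An estimator equivalent to $\hat\mu_2^o$ under both laws would have the same limits. This contradicts (ii), because its two distributions are within $1/N$ in total variation while their centers remain apart on the scale $N^{-1/2}$. ∎

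**Proof of Proposition 4.** (i) Use the second pair above. There
$$
\mathbb Ee^{zu_1}=\Big\{\frac{\sinh(z/(2T))}{z/(2T)}\Big\}^T,
$$
and every zero has multiplicity $T$.

In (ii) and (iii) we construct a structure with $\mathbb E[W\mid R]=0$. It is observationally equivalent to the structure in which $W$ is an independent fair sign.

(ii) For real $\tau$ with sum $z$, normality gives
$$
\mathbb E[\sin(\alpha)\,e^{\tau'R}]=e^{-1/2}\sin(z)\,\mathbb Ee^{\tau'R},\qquad
\mathbb E\Big[\sin\Big(\sum_tu_t\Big)e^{\tau'R}\Big]=e^{-T/2}\sin(z)\,\mathbb Ee^{\tau'R}.
$$
Take
$$
\mathbb E[W\mid\alpha,u]=\tfrac12e^{-(T-1)/2}\sin\alpha-\tfrac12\sin\Big(\sum_tu_t\Big).
$$
Then $\mathbb E[We^{\tau'R}]=0$ for all $\tau$, although $g_0\ne0$.

(iii) Let $\zeta=\sqrt T\,\bar u$, and take
$$
\mathbb E[W\mid\alpha,u]=\tfrac12e^{-\zeta^2/2}\big\{T^{-1/2}(1-2\alpha)+2\alpha(1-\alpha)\zeta\big\}.
$$
This lies in $[-1,1]$. Given $R$, the density of $\alpha$ on $[0,1]$ is proportional to $e^{-\zeta^2/2}$, where $\zeta=\sqrt T(\bar R-\alpha)$. So $\mathbb E[W\mid R]$ is proportional to
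$$
\int_0^1\frac{d}{dx}\Big\{x(1-x)e^{-T(\bar R-x)^2}\Big\}\,dx=0 .
$$
On the other hand, $\mathbb E[W\mid\alpha]=(1-2\alpha)/\sqrt{8T}$, which has slope $-(2T)^{-1/2}$. ∎
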